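\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{example}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Limits of consistent model selection for integer-valued time series with a finite mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We ask how far the moment assumption can be weakened in model selection for stationary ergodic count time series whose conditional law is an unknown function of the conditional mean. The penalized Poisson quasi-likelihood criterion is known to be consistent under a moment of order above two. For Lipschitz models with polynomially decaying coefficients and a conditional mean bounded away from zero, we show that any given superlinear moment suffices, with a penalty adapted to it. Under a finite mean alone, we prove that no procedure of any kind consistently selects the orders of an INGARCH model or the number of knots of a spline autoregression. For conditional laws with full support, we then determine what remains possible. Among INGARCH orders, one can recover the presence of feedback and, in its absence, the number of lags, but nothing more. Both orders become recoverable if the conditional laws are stochastically ordered. For finite-memory contractive models that are non-negative combinations of known functions, we give a necessary and sufficient condition for a consistent procedure to exist.

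\section{Introduction}

Since Akaike (1973) and Schwarz (1978), a standard way of choosing between competing models has been to minimize a penalized contrast. A consistency theorem for such a criterion usually comes with a moment assumption, which may reflect either a weakness of the criterion or a real difficulty of the problem. Lower bounds on the penalty, such as those of Gassiat and van Handel (2013), do not tell the two apart, because they leave room for a different procedure. For that, one needs a bound that applies to all procedures.

\medskip
We address this question for time series of counts, in the following class.

\medskip
{\bf Class} $\mathcal{OD}(f_\theta)$: the processes $Y=\{Y_t,\ t\in\Z\}$ with values in $\N_0=\{0,1,\dots\}$ such that
\begin{equation}\label{model}
Y_t\,|\,\F_{t-1}\sim\pi(\cdot\,;\lambda_t(\theta)),\qquad \lambda_t(\theta)=\E(Y_t|\F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\dots).
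\end{equation}
Here $\F_{t-1}=\sigma(Y_s,\ s<t)$, the functions $f_\theta$ are known, and both $\theta$ and the family $\pi$ are unknown.

\medskip
Ahmad and Francq (2016) developed Poisson quasi-likelihood inference for such conditional means. Diop and Kengne (2020) penalized this quasi-likelihood and proved that the true model is selected with probability tending to one. Their standing assumption is $\E Y_t^{1+\epsilon}<\infty$, and their theorems need $\epsilon>1$. They apply the criterion to two problems: the orders of an INGARCH model, and the number of knots in the spline model of Davis and Liu (2016). The parallel results for real-valued causal processes, by Bardet {\it et al.} (2020, 2023) and Kengne (2021), assume at least four moments. Yet a contractive model (\ref{model}) can be formulated with a finite mean only.

\medskip
We show that, for these two problems, consistent selection extends to every superlinear moment and stops there. All processes below are stationary and ergodic.
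\begin{enumerate}
\item[(i)] Let $\varphi$ be non-decreasing and unbounded. For Lipschitz models with polynomially decaying coefficients and $f_\theta$ bounded away from zero, one penalty makes the criterion of Diop and Kengne strongly consistent whenever $\E[Y_0\varphi(Y_0)]<\infty$ and the smallest correct model is unique (Theorem \ref{upper}).
\item[(ii)] If only $\E Y_0<\infty$ is assumed, no procedure is consistent in either problem. A procedure that works for processes with an exponential moment must, at some process with a finite mean, choose each overfitted model with probability tending to one along a subsequence (Theorems \ref{lowING} and \ref{lowknot}).
\item[(iii)] Assume a finite mean and conditional laws with full support. We identify the functions of the INGARCH orders that can be recovered (Theorem \ref{charING}), and we recover both orders when $\pi$ is stochastically ordered (Theorem \ref{ordered}). For finite-memory contractive models that are non-negative combinations of known functions, we characterize the collections that admit a consistent procedure (Theorem \ref{dict}).
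\end{enumerate}

The closest earlier result is due to Dembo and Peres (1994), following Bahadur and Savage (1956) and Cover (1973). For independent observations, they showed that two sets of means can be told apart almost surely under a moment of order above one exactly when they lie in disjoint $F_\sigma$ sets. Under a first moment, they must lie in disjoint open sets. Nobel (2006) gave sufficient conditions for families of ergodic processes. The mechanism behind the first-moment result, that rare large values move a mean unnoticed, is also ours.

That result does not transfer to (\ref{model}). It would suggest that nested models can never be separated, whereas (iii) shows that many can. Rare values of a count can only raise its mean, they feed back into the dynamics, and the perturbed conditional law must still depend on the past through the single number $\lambda_t(\theta)$. We therefore approach the true conditional mean from below by overfitted ones, a diagonal scheme that goes back to Gold (1967). With feedback, we meet the last constraint by making $\lambda_t(\theta)$ determine the whole past. Neumann (2011) observed that an intensity can have this property.

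\medskip
Section 2 sets out the framework and studies the Poisson quasi-likelihood under a finite mean. Section 3 contains results (i) and (ii), and Section 4 contains (iii). All proofs are in Section 5.

\section{Notation, assumptions and Poisson QMLE}

\subsection{The framework}

The parameter set $\Theta$ is a compact subset of a Euclidean space, and $\M$ is a finite collection of models. A model $m$ has a dimension $|m|$ and a non-empty compact parameter set $\Theta(m)\subset\Theta$, obtained by setting some coordinates to zero. The true parameter and model are $\theta^*$ and $m^*$.
\begin{itemize}
\item A \emph{mean family} is a Borel map $\lambda\mapsto\pi(\cdot\,;\lambda)$ from $(0,\infty)$ to the laws on $\N_0$, such that $\pi(\cdot\,;\lambda)$ has mean $\lambda$ and $\pi(y;\lambda)>0$ for all $y$.
\item $\cP(\theta)$ is the set of laws of stationary ergodic processes with $\E Y_0<\infty$ that satisfy (\ref{model}) for some mean family.
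\item $\cP_{\rm ord}(\theta)$ is the subset for which $\pi(\cdot\,;\lambda)$ can be chosen stochastically non-decreasing in $\lambda$, as in Aknouche and Francq (2021).
\item A law is \emph{light-tailed} if $\E e^{sY_0}<\infty$ for some $s>0$.
\item A \emph{procedure} is a sequence $T_n$ of possibly randomized functions of $(Y_1,\dots,Y_n)$. Given a function $\ell$ on $\M$, it is \emph{consistent for $\ell$} at $\PP$ if $\PP(T_n=\ell(m^*))\to1$. It is \emph{strongly consistent} if, almost surely, $T_n=\ell(m^*)$ for all large $n$. We omit $\ell$ when it is the identity.
\end{itemize}
The constants $0<\underline c<\bar c$ and $0<\bar a<1$ are fixed throughout.

\begin{example}[INGARCH orders]\label{exING}\rm
Let $P,Q\ge1$ and
\[
\lambda_t=\alpha_0+\sum_{i=1}^P\alpha_iY_{t-i}+\sum_{j=1}^Q\beta_j\lambda_{t-j}.
\]
In $\Theta$, we have $\alpha_0\in[\underline c,\bar c]$, and the other coefficients are non-negative with sum at most $\bar a$. The model $m=(p,q)$ imposes $\alpha_i=\beta_j=0$ for $i>p$ and $j>q$, and has dimension $1+p+q$. Pairs are compared coordinatewise. With $A_\theta(z)=\sum_{i\ge1}\alpha_iz^i$ and $B_\theta(z)=\sum_{j\ge1}\beta_jz^j$,
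\[
f_\theta(y)=\psi_0(\theta)+\sum_{i\ge1}\psi_i(\theta)y_i,\qquad
\psi_0(\theta)=\frac{\alpha_0}{1-B_\theta(1)},\qquad
\sum_{i\ge1}\psi_i(\theta)z^i=\frac{A_\theta(z)}{1-B_\theta(z)} .
\]
A parameter is \emph{admissible} if $A_\theta$ and $1-B_\theta$ are coprime. Its true model is then $(\deg A_\theta,\deg B_\theta)$, with $\deg0=0$. This pair is either of the form $(p,0)$ or at least $(1,1)$.
\end{example}

\begin{example}[Knots]\label{exknot}\rm
Let $\Xi$ be a finite non-empty set of positive integers and
\[
\lambda_t=\alpha_0+b\lambda_{t-1}+g(Y_{t-1}),\qquad g(x)=\alpha_1x+\sum_{\xi\in\Xi}\beta_\xi(x-\xi)^+ .
\]
Thus $f_\theta(y)=\alpha_0/(1-b)+\sum_{i\ge1}b^{i-1}g(y_i)$. Again $\alpha_0\in[\underline c,\bar c]$, and the other coefficients are non-negative with sum at most $\bar a$. A model is a subset $m\subset\Xi$, and imposes $\beta_\xi=0$ for $\xi\notin m$. Every parameter is admissible, and its true model is $\{\xi:\beta_\xi>0\}$.
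\end{example}

\subsection{Notation and assumptions}

We write $\|h\|_\Theta=\sup_{\theta\in\Theta}|h(\theta)|$. A \emph{weight} is a non-decreasing function $\varphi:[0,\infty)\to[1,\infty)$. A function of the past is considered only on the sequences for which the series in its Lipschitz bound converges. The past of an integrable stationary process is almost surely such a sequence.

\medskip
\noindent\textbf{Assumption (A)}: $f_\theta\ge\underline c$, and there are $C_0>0$ and $\gamma>1$ such that, for all $\theta,\theta'\in\Theta$, we have $f_\theta(0)\le C_0$ and
\[
|f_\theta(y)-f_\theta(y')|\le C_0\sum_{i\ge1}i^{-\gamma}|y_i-y'_i|,\qquad
|f_\theta(y)-f_{\theta'}(y)|\le C_0\|\theta-\theta'\|\Big(1+\sum_{i\ge1}i^{-\gamma}y_i\Big).
\]

Both examples satisfy (A), and for some $\varrho<1$ they satisfy
\begin{equation}\label{geom}
\sup_{\theta\in\Theta}|f_\theta(y)-f_\theta(y')|\le\sum_{i\ge1}\varrho^i|y_i-y_i'| .
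\end{equation}
In Example \ref{exknot}, take $\varrho=\bar a$. In Example \ref{exING}, take $\varrho$ with $\bar a\varrho^{-\max(P,Q)}<1$. Cauchy's inequality on $|z|=1/\varrho$ then gives $\psi_i(\theta)\le\varrho^i$ and $|\psi_i(\theta)-\psi_i(\theta')|\le C\varrho^i\|\theta-\theta'\|$ for $i\ge1$.

\subsection{Poisson QMLE}

Set $\widehat\lambda_t(\theta)=f_\theta(Y_{t-1},\dots,Y_1,0,0,\dots)$. The Poisson quasi-log-likelihood and the quasi-maximum likelihood estimator (QMLE) are
\[
\widehat L_n(\theta)=\sum_{t=1}^n\big(Y_t\log\widehat\lambda_t(\theta)-\widehat\lambda_t(\theta)\big),\qquad
\widehat\theta(m)\in\underset{\theta\in\Theta(m)}{\rm argmax}\ \widehat L_n(\theta).
\]
A model $m$ is \emph{correct} if $\lambda_0(\theta)=\lambda_0(\theta^*)$ a.s. for some $\theta\in\Theta(m)$. For a weight $\varphi$, put
\[
v_n(\varphi)=\min\big\{\varphi(n^{1/4})^{1/2},\ \log^2n\big\}.
\]
The next proposition uses only the conditional mean. In particular, it does not need full support.

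\begin{prop}\label{prop}
Assume (A). Let $Y$ be a stationary ergodic count process with $\E Y_0<\infty$ and $\E(Y_t|\F_{t-1})=\lambda_t(\theta^*)$, where $\theta^*\in\Theta$. Let $m$ be correct, and set $D_n=\widehat L_n(\widehat\theta(m))-\widehat L_n(\widehat\theta(m'))$.
\begin{enumerate}
\item If $m'$ is not correct, then $\liminf_nD_n/n>0$ a.s.
\item If $m'$ is correct and $\E[Y_0\varphi(Y_0)]<\infty$ for an unbounded weight $\varphi$, then $D_n=O(n/v_n(\varphi))$ a.s.
\end{enumerate}
\end{prop}

\section{Model selection procedures and asymptotic results}

\subsection{The penalized contrast}

The criterion of Diop and Kengne (2020) selects
\begin{equation}\label{crit}
\widehat m_n\in\underset{m\in\M}{\rm argmin}\ \big\{-2\widehat L_n(\widehat\theta(m))+\kappa_n|m|\big\}.
\end{equation}

\begin{thm}\label{upper}
Assume (A). Let $\varphi$ be an unbounded weight, and suppose that
\[
\kappa_n/n\to0\qquad\text{and}\qquad\kappa_nv_n(\varphi)/n\to\infty .
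\]
Let $Y$ be as in Proposition \ref{prop}, with $\E[Y_0\varphi(Y_0)]<\infty$ and with a unique correct model $m^*$ of smallest dimension. Then, almost surely, $\widehat m_n=m^*$ for all large $n$.
\end{thm}

For instance, the single choice $\kappa_n=n/\log n$ covers the assumption $\E Y_0^{1+\epsilon}<\infty$ for every $\epsilon>0$. These penalties are much heavier than $\log n$, and we do not claim that they are minimal.

\subsection{Lower bounds for arbitrary procedures}

Every integrable variable has a superlinear moment, so each process in Theorem \ref{upper} has a penalty that suits it. One might hope to learn that penalty from the data, or to avoid it with a robust contrast. The next two theorems rule out both.

\begin{thm}\label{lowING}
In Example \ref{exING}, let $m^*\ge(1,1)$. The following holds for Lebesgue-almost every $\theta^*\in\Theta(m^*)$. Let $\ell$ be a function on $\M$. Suppose that $T_n$ is consistent for $\ell$ at every light-tailed law in $\cP(\theta)$, for all admissible $\theta$ in some neighbourhood of $\theta^*$ in $\Theta$. Then there is $\PP\in\cP(\theta^*)$ such that
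\[
\limsup_{n\to\infty}\PP\big(T_n=\ell(m)\big)=1\qquad\text{for every }m\ge m^*.
\]
\end{thm}

\begin{thm}\label{lowknot}
In Example \ref{exknot}, fix all coordinates of $\theta^*$ except $b^*$, with $\alpha_1^*>0$. The following holds for $b^*=0$, and for almost every $b^*>0$ such that $\theta^*\in\Theta$. Let $\ell$ be a function on $\M$. Suppose that $T_n$ is consistent for $\ell$ at every light-tailed law in $\cP(\theta)$, for all $\theta$ in some neighbourhood of $\theta^*$ in $\Theta$. Then there is $\PP\in\cP(\theta^*)$ such that
\[
\limsup_{n\to\infty}\PP\big(T_n=\ell(m)\big)=1\qquad\text{for every }m\supset m^*.
\]
When $b^*=0$, one may replace $\cP$ by $\cP_{\rm ord}$ in both the hypothesis and the conclusion. In that case, for any $\varepsilon>0$, the ordered mean family of $\PP$ can be chosen within total variation distance $\varepsilon\lambda$ of the Poisson law with mean $\lambda$, for every $\lambda$.
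\end{thm}

Taking for $\ell(m)$ the cardinality of $m$ shows that even the number of knots cannot be selected. Combining these theorems with Theorem \ref{upper} gives the exact moment requirement.

\begin{cor}\label{cor}
Consider Example \ref{exING} with $P+Q\ge3$, or Example \ref{exknot}, and let $\varphi$ be a weight. The following are equivalent:
\begin{enumerate}
\item some procedure is consistent at every $\PP\in\cP(\theta)$ with $\theta$ admissible and $\E[Y_0\varphi(Y_0)]<\infty$;
\item for some deterministic penalty, the criterion (\ref{crit}) is strongly consistent at all these laws;
\item $\varphi$ is unbounded.
\end{enumerate}
\end{cor}

The counterexamples have compound Poisson conditional laws. With feedback, they are strongly zero-inflated, and we show only that their mean family is Borel in $\lambda$. By Theorem \ref{ordered} below, the INGARCH lower bound cannot hold within stochastically ordered families.

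\section{What can be selected under a finite mean}

\subsection{Linear dynamic models}

Theorem \ref{lowING} describes the only obstruction in the INGARCH collection.

\begin{thm}\label{charING}
In Example \ref{exING}, let $\ell$ be a function of the orders. There is a procedure consistent for $\ell$ at every $\PP\in\cP(\theta)$, for all admissible $\theta$, if and only if $\ell$ is constant on $\{(p,q):p\ge1,\ q\ge1\}$. In that case the procedure can be chosen strongly consistent.
\end{thm}

Stochastic ordering changes the answer, because a bounded transform of the counts then carries enough information. Let $\mathcal G$ be the set of non-decreasing $1$-Lipschitz functions from $[\underline c,\infty)$ to $[0,1]$, and define
\[
R_n(m)=\min_{\theta\in\Theta(m),\,G\in\mathcal G}\ \sum_{t=1}^n\Big(\frac{Y_t}{1+Y_t}-G(\widehat\lambda_t(\theta))\Big)^2,\qquad
\widetilde m_n\in\underset{m\in\M}{\rm argmin}\ \big\{R_n(m)+n^{3/4}|m|\big\}.
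\]
This is a monotone single-index least squares contrast; see Kakade {\it et al.} (2011) and Balabdaoui {\it et al.} (2019) for independent data.

\begin{thm}\label{ordered}
In Example \ref{exING}, $\widetilde m_n$ is strongly consistent at every $\PP\in\cP_{\rm ord}(\theta^*)$, for every admissible $\theta^*$.
\end{thm}

By the last part of Theorem \ref{lowknot}, there is no such result for the knots.

\subsection{Nonlinear dynamic models}

Let $g_0=1,g_1,\dots,g_d$ be linearly independent non-negative functions on $\N_0^r$, and consider
\begin{equation}\label{dictmodel}
\lambda_t(\theta)=\sum_{j=0}^d\theta_jg_j(Y_{t-1},\dots,Y_{t-r}),\qquad\theta\in\Theta=[\underline c,\bar c]\times[0,\bar a]^d .
\end{equation}
We assume the contraction condition
\begin{equation}\label{dictcontr}
\bar a\sum_{j=1}^d|g_j(x)-g_j(x')|\le\sum_{i=1}^ra_i|x_i-x_i'|,\qquad\text{with }\sum_{i=1}^ra_i<1 .
\end{equation}
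Let $\M$ be any collection of subsets of $\{0,\dots,d\}$ that contain $0$. Let $\Theta^\circ(m)$ be the set of parameters whose support is exactly $m$; their true model is $m$. Write $G_m=(g_j)_{j\in m}$.

We say that $m$ \emph{masks} $m'$ if $m\subsetneq m'$ and, for some $\theta'\in\Theta^\circ(m')$,
\[
f_{\theta'}\text{ is a function of }G_m\qquad\text{and}\qquad\sup_{x\in\N_0^r}\frac{f_{\theta'}(x)}{\sum_{j\in m}g_j(x)}<\infty .
\]

\begin{thm}\label{dict}
Assume (\ref{dictmodel}) and (\ref{dictcontr}). There is a procedure consistent at every $\PP\in\cP(\theta)$, for all $\theta\in\bigcup_{m\in\M}\Theta^\circ(m)$, if and only if no model of $\M$ masks another model of $\M$. In that case the procedure can be chosen strongly consistent.
\end{thm}

An extra regressor is thus detectable exactly when it is not a function of the present ones, or is not bounded by a multiple of their sum. Subsets of lags in an INARCH model can always be selected. The model $\{1,x_1\}$ can be separated from $\{1,x_1,\ind_{x_2>0}\}$, but not from $\{1,x_1,\ind_{x_1>0}\}$. The model $\{1,x_1,\log(1+x_1)\}$ can be separated from $\{1,\log(1+x_1)\}$, but not from $\{1,x_1\}$.

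\section{Proofs of the main results}

The letter $C$ stands for a constant that may change between occurrences. We use the following standard facts.
\begin{itemize}
\item (Azuma's inequality.) A sum of $n$ martingale differences bounded by $B$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2nB^2))$.
\item (Uniform ergodic theorem; Krengel, 1985, Section 4.2.) Consider a stationary ergodic sequence of continuous functions on a compact metric space, with integrable supremum norm. Its averages converge uniformly to the mean, a.s.
\item (Kechris, 1995, Theorems 15.1 and 21.10.) In Polish spaces, a Borel map that is injective on a Borel set sends it onto a Borel set and has a Borel inverse there. Projections of Borel sets are universally measurable.
\end{itemize}

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{upper}}

By the de la Vall\'ee Poussin criterion, $\E[Y_0\varphi(Y_0)]<\infty$ for some unbounded weight. We may therefore work with such a weight in both parts. Put $v_n=v_n(\varphi)$, $\lambda_t=\lambda_t(\theta^*)$, $\E_{t-1}=\E(\cdot|\F_{t-1})$ and $W_t=C_0(1+\sum_ii^{-\gamma}Y_{t-i})$. The sequence $W_t$ is stationary and integrable, so $W_n/n\to0$ a.s. Hence
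\begin{equation}\label{env}
\lambda_t(\theta)\le W_t,\qquad|\lambda_t(\theta)-\lambda_t(\theta')|\le W_t\|\theta-\theta'\|,\qquad\max_{1\le t\le n}W_t\le n\ \text{ for large $n$, a.s.}
\end{equation}

Let $L_n$ be $\widehat L_n$ with $\lambda_t(\theta)$ in place of $\widehat\lambda_t(\theta)$, and fix $0<\delta<\min(1,\gamma-1)$. Then
\[
\sup_\theta|\widehat\lambda_t(\theta)-\lambda_t(\theta)|\le Rt^{-\delta},\qquad R=C_0\sum_{j\ge0}(1+j)^{\delta-\gamma}Y_{-j}<\infty\ \text{ a.s.}
\]
The ergodic theorem and summation by parts give
\begin{equation}\label{trunc}
\|\widehat L_n-L_n\|_\Theta\le R\sum_{t=1}^n(1+Y_t/\underline c)\,t^{-\delta}=O(n^{1-\delta})\quad\text{a.s.}
\end{equation}

Set $h_t(\theta)=\sqrt{\lambda_t(\theta)/\lambda_t}-1$ and $S_n(\theta)=\sum_{t=1}^n(Y_t-\lambda_t)h_t(\theta)$. From $\log x\le2(\sqrt x-1)$,
\begin{equation}\label{hell}
L_n(\theta)-L_n(\theta^*)\le2S_n(\theta)-\sum_{t=1}^n\big(\sqrt{\lambda_t(\theta)}-\sqrt{\lambda_t}\big)^2 .
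\end{equation}
We claim that
\begin{equation}\label{mart}
\|S_n\|_\Theta=O(n/v_n)\quad\text{a.s.}
\end{equation}

Let $V_t=W_t/\lambda_t\ge1$, so that $\|h_t\|_\Theta\le\sqrt{V_t}$. Since $\E(Y_tV_t)=\E W_t$, the stationary sequence $Z_t=Y_tV_t+Y_t\varphi(Y_t)$ is integrable. Put $K=n^{1/4}$ and $\bar Y_t=Y_t\ind\{Y_t\le K,\ V_t\le K\}$. Then
\[
(Y_t-\bar Y_t)\sqrt{V_t}\le K^{-1/2}Y_tV_t+\varphi(K)^{-1/2}Y_t\sqrt{V_t\varphi(Y_t)}\le\big(K^{-1/2}+\varphi(K)^{-1/2}\big)Z_t .
\]
Let $\bar S_n(\theta)=\sum_{t=1}^n(\bar Y_t-\E_{t-1}\bar Y_t)h_t(\theta)$. The ergodic theorem for $Z_t+\E_{t-1}Z_t$ gives $\|S_n-\bar S_n\|_\Theta=O(n/v_n)$ a.s.

The terms of $\bar S_n$ vanish when $V_t>K$, so they are martingale differences bounded by $n^{3/8}$. Take an $n^{-3}$-net of $\Theta$ of polynomial size. By Azuma's inequality and the Borel--Cantelli lemma, $|\bar S_n|\le n^{7/8}\log n$ on this net for large $n$, a.s. Since $|h_t(\theta)-h_t(\theta')|\le W_t\|\theta-\theta'\|/(2\underline c)$, passing from the net to $\Theta$ costs $o(1)$, by (\ref{env}). This proves (\ref{mart}).

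For a correct model $m$, (\ref{hell}) gives $0\le\sup_{\Theta(m)}L_n-L_n(\theta^*)\le2\|S_n\|_\Theta$. With (\ref{trunc}) and (\ref{mart}), this proves part 2.

If $m'$ is not correct, the continuous function $\theta\mapsto\E(\sqrt{\lambda_0(\theta)}-\sqrt{\lambda_0})^2$ has a positive minimum on $\Theta(m')$. The last sum in (\ref{hell}) obeys the uniform ergodic theorem, with envelope $W_t$. Part 1 follows.

For Theorem \ref{upper}, part 1 and $\kappa_n=o(n)$ eliminate the incorrect models. Part 2 and $n/v_n=o(\kappa_n)$ eliminate the correct models other than $m^*$. \fin

\subsection{Proof of Theorem \ref{lowING}}

We start with the construction used in all the lower bounds. Let $u_0,u_1,\dots$ be non-negative Borel functions of the past such that
\begin{equation}\label{ladder}
\inf u_0>0,\qquad c_0=\sum_{j\ge0}u_j(0)<\infty,\qquad\sum_{j\ge0}|u_j(y)-u_j(y')|\le\sum_{i\ge1}a_i|y_i-y_i'|,\qquad a=\sum_{i\ge1}a_i<1 .
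\end{equation}
Put $\mu=c_0/(1-a)$. Let $M_0=1,M_1,M_2,\dots$ be positive integers, the \emph{jump sizes}. Let $N_{t,j}$, for $t\in\Z$ and $j\ge0$, be independent Poisson processes of rate one. For $0\le k\le\infty$, consider
\begin{equation}\label{rec}
Y_t^{(k)}=\sum_{j=0}^kM_j\,N_{t,j}\Big(u_j\big(Y^{(k)}_{t-1},Y^{(k)}_{t-2},\dots\big)/M_j\Big).
\end{equation}

\begin{lem}\label{lemconstr}
Assume (\ref{ladder}).
\begin{enumerate}
\item Equation (\ref{rec}) has a stationary ergodic solution with mean at most $\mu$. Given its own past, $Y_t^{(k)}$ has the compound Poisson law displayed in (\ref{rec}). This law has full support and mean $\sum_{j\le k}u_j$.
\item For $k<\infty$, this solution is light-tailed and does not depend on $(M_j)_{j>k}$.
\item There is a function $\omega$, with $\omega(M)\to0$ as $M\to\infty$, such that $\PP(Y_0^{(l)}\ne Y_0^{(k)})\le\omega(M)$ whenever $k<l\le\infty$ and $M_j\ge M$ for all $j>k$.
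\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lemconstr}}

1. We use a contraction argument, as in Doukhan and Wintenberger (2008). Consider the integrable $\N_0$-valued functions of $(N_{s,j})_{s\le0,\,j\ge0}$, each extended to a stationary process by the shift. They form a complete space for the $L^1$ distance. For a Poisson process $N$,
\[
\E|MN(u/M)-MN(u'/M)|=|u-u'|.
\]
So the right side of (\ref{rec}) defines a contraction of this space, with ratio $a$. Its fixed point is ergodic, being a function of an i.i.d. sequence. Its mean $x$ satisfies $x\le c_0+ax$.

The processes $N_{t,j}$ are independent of the past, which gives the conditional law. The terms $j\ge1$ all vanish with conditional probability at least $\exp(-\sum_ju_j)>0$, and the term $j=0$ is Poisson with positive mean. This gives full support.

\smallskip
2. Fix $a'\in(a,1)$, and $s>0$ so small that $(e^{sM_j}-1)/M_j\le s/a'$ for all $j\le k$. Let $X^{[n]}$ be the iterates of the contraction started at $0$, and let $x_n=\log\E\exp(sX_0^{[n]})$. The Poisson generating function and H\"older's inequality give
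\[
x_{n+1}\le\log\E\exp\Big(\frac s{a'}\Big(c_0+\sum_ia_iX^{[n]}_{-i}\Big)\Big)\le\frac{sc_0}{a'}+\frac a{a'}\,x_n .
\]
Thus $(x_n)$ is bounded. Fatou's lemma, along an a.s. convergent subsequence, gives the exponential moment. The second assertion is clear from (\ref{rec}).

\smallskip
3. Let $D_t=|Y_t^{(l)}-Y_t^{(k)}|$, and let $J_t$ be the sum of the terms $j>k$ in $Y_t^{(l)}$. Then $\E D_t\le2\mu$ and $\PP(J_t\ne0)\le\mu/M$. Given the Poisson processes of index $s<t$, the variable $|Y_t^{(l)}-J_t-Y_t^{(k)}|$ has mean at most $\sum_ia_iD_{t-i}$. For $K>0$, the function $x\mapsto x\wedge K$ is concave and subadditive on $[0,\infty)$. Hence
\[
\E(D_0\wedge K)\le\frac{K\mu}M+\sum_{i:\,a_i>0}a_i\,\E\big(D_0\wedge(K/a_i)\big).
\]
Let $e_M(K)\le2\mu$ be the supremum of the left side over all permitted $k$, $l$ and jump sizes. Set $e(K)=\limsup_{M\to\infty}e_M(K)$. The reverse Fatou lemma gives
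\[
e(K)\le\sum_{i:\,a_i>0}a_i\,e(K/a_i)\le a\sup_{K'}e(K').
\]
Since $e$ is bounded and $a<1$, we get $e=0$. As $D_0$ is an integer, $\omega(M)=e_M(1)$ has the required property. \fin

\begin{lem}\label{lemdiag}
Assume (\ref{ladder}). Fix an integer $M^*\ge1$, a procedure $T_n$ and values $\ell_1,\ell_2,\dots$. Suppose that, for all jump sizes with $\min_{j\ge1}M_j\ge M^*$ and all $1\le k<\infty$,
\[
\PP\big(T_n(Y^{(k)})=\ell_k\big)\to1\qquad(n\to\infty).
\]
Then there are such jump sizes, and integers $n_k\to\infty$, for which $\PP(T_{n_k}(Y^{(\infty)})=\ell_k)\to1$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lemdiag}}

Set $M_1=M^*$. Once $M_1,\dots,M_k$ are chosen, $Y^{(k)}$ is determined. Choose $n_k\ge k$ with $\PP(T_{n_k}(Y^{(k)})=\ell_k)\ge1-1/k$. Then choose $M_{k+1}\ge M_k$ with $n_k\omega(M_{k+1})\le1/k$.

The jump sizes are non-decreasing. So, by Lemma \ref{lemconstr}, $Y^{(\infty)}$ and $Y^{(k)}$ agree at times $1,\dots,n_k$ with probability at least $1-1/k$. Using the same randomization for both samples gives $\PP(T_{n_k}(Y^{(\infty)})=\ell_k)\ge1-2/k$. \fin

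The conditional law in (\ref{rec}) depends on each $u_j$ separately. To place these processes in the class (\ref{model}), we show that the conditional mean can determine the past. For $\eta>0$, define the Borel set
\[
\mathcal S_\eta=\Big\{y\in\N_0^{\N}:\ \limsup_{n\to\infty}\frac1n\sum_{i=1}^n\sqrt{y_i}<\eta\Big\}.
\]
The proof of the next lemma is a covering argument of the kind used for overlapping self-similar sets; see Pollicott and Simon (1995) and Hochman (2014).

\begin{lem}\label{leminj}
For every $\varrho\in(0,1)$ there is $\eta>0$ with the following property. Let $0<\psi_i\le\varrho^i$ for $i\ge1$, and let $g:\N_0\to\R$ be injective with at most linear growth. Then, for almost every $z\in(0,1)$, the map $y\mapsto\sum_{i\ge1}\psi_iz^ig(y_i)$ is injective on $\mathcal S_\eta$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{leminj}}

Let $\mathcal W_n=\{y\in\N_0^n:\sum_i\sqrt{y_i}\le\eta n\}$. Its indicator is at most $\exp\big(\eta^{-1/2}(\eta n-\sum_i\sqrt{y_i})\big)$, so
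\[
\#\mathcal W_n\le\Lambda(\eta)^n,\qquad\Lambda(\eta)=e^{\sqrt\eta}\sum_{x\in\N_0}e^{-\sqrt{x/\eta}} .
\]
We have $\Lambda(\eta)\to1$ as $\eta\to0$. Fix $\varrho_1\in(\varrho,1)$, and then $\eta$ with $\varrho_1\Lambda(\eta)^2<1$.

Consider the polynomials $\sum_{i\le n}\psi_i(g(y_i)-g(y_i'))z^i$ with $y,y'\in\mathcal W_n$, together with all their derivatives, and discard those that vanish identically. Let $E_n$ be the set of real points within $\varrho_1^n$ of one of their real roots. Its Lebesgue measure is at most $2n(n+1)\Lambda(\eta)^{2n}\varrho_1^n$, which tends to $0$. So $\liminf_nE_n$ is a null set.

Suppose that injectivity fails at $z_0\in(0,1)$, for a pair $y\ne y'$ in $\mathcal S_\eta$. Both sequences are $O(i^2)$. Hence
\[
H(z)=\sum_{i\ge1}\psi_i\big(g(y_i)-g(y_i')\big)z^i
\]
is analytic on $|z|<1/\varrho$. It vanishes at $z_0$ but not identically, so some derivative $H^{(r)}$, $r\ge0$, has a simple zero at $z_0$.

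Let $H_n$ be the $n$th partial sum. Then $H_n^{(r)}-H^{(r)}=o(\varrho_1^n)$ uniformly on $[0,1]$, and therefore
\[
H_n^{(r)}(z_0\pm\varrho_1^n)=\pm H^{(r+1)}(z_0)\varrho_1^n+o(\varrho_1^n).
\]
For large $n$, these two values have opposite signs, and the first $n$ terms of $y$ and of $y'$ lie in $\mathcal W_n$. Hence $z_0\in\liminf_nE_n$. \fin

Fix the value of $\eta$ associated with the constant $\varrho$ of (\ref{geom}). Call $\theta$ \emph{separating} if $f_\theta$ is injective on $\mathcal S_\eta$.

\begin{lem}\label{lemchain}
In Example \ref{exING} or \ref{exknot}, let $\theta_1,\theta_2,\dots$ and $\theta_\infty$ be separating. Suppose that each $f_{\theta_{k+1}}-f_{\theta_k}$ is non-negative and non-decreasing in every coordinate, and that $f_{\theta_k}\to f_{\theta_\infty}$ pointwise. Suppose also that $\PP(T_n=\ell_k)\to1$ for every $k<\infty$ and every light-tailed $\PP\in\cP(\theta_k)$. Then there are $\PP\in\cP(\theta_\infty)$ and $n_k\to\infty$ such that $\PP(T_{n_k}=\ell_k)\to1$.
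\end{lem}

\noindent{\bf Proof of Lemma \ref{lemchain}}

For $0<\epsilon<\underline c$, put $u_0=\epsilon$, $u_1=f_{\theta_1}-\epsilon$ and $u_j=f_{\theta_j}-f_{\theta_{j-1}}$ for $j\ge2$. By monotonicity,
\begin{equation}\label{mono}
\sum_j|u_j(y)-u_j(y')|\le f_{\theta_\infty}(y\vee y')-f_{\theta_\infty}(y\wedge y').
\end{equation}
In both examples, the Lipschitz coefficients of $f_{\theta_\infty}$ have sum below one. So (\ref{ladder}) holds, and $\mu$ does not depend on $\epsilon$.

The process $Y^{(0)}$ is i.i.d. Poisson with mean $\epsilon$. If $\min_{j\ge1}M_j\ge M^*$, the Cauchy--Schwarz inequality and Lemma \ref{lemconstr} give, for $1\le k\le\infty$,
\[
\Big(\E\sqrt{Y_0^{(k)}}\Big)^2\le\mu\,\PP(Y_0^{(k)}\ne0)\le\mu\big(\epsilon+\omega(M^*)\big).
\]
Choose $\epsilon$, and then $M^*$, so that this is below $\eta^2$. By the ergodic theorem, the past of $Y^{(k)}$ lies in $\mathcal S_\eta$ a.s.

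The set $f_{\theta_k}(\mathcal S_\eta)$ is Borel, and on it the inverse $\lambda\mapsto y(\lambda)\in\mathcal S_\eta$ is Borel. For $\lambda$ in this set, let $\pi_k(\cdot\,;\lambda)$ be the law of
\[
\sum_{j\le k}M_jN_{0,j}\big(u_j(y(\lambda))/M_j\big).
\]
Elsewhere, let it be the Poisson law with mean $\lambda$. This is a mean family, and $Y^{(k)}$ satisfies (\ref{model}) with it. Hence the law of $Y^{(k)}$ lies in $\cP(\theta_k)$ for $1\le k\le\infty$, and it is light-tailed for $k<\infty$. Lemma \ref{lemdiag} concludes. \fin

We now prove Theorem \ref{lowING}. For $z>0$, let $\theta[z]$ be obtained from $\theta$ by replacing $\alpha_i$ with $\alpha_iz^i$ and $\beta_j$ with $\beta_jz^j$. Then $\psi_i(\theta[z])=z^i\psi_i(\theta)$ for $i\ge1$.

\medskip
\noindent\textbf{(1.)} \emph{For $m\ge(1,1)$, almost every $\theta\in\Theta(m)$ is admissible and separating, and has all its free coefficients positive.}

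The resultant of $A_\theta$ and $1-B_\theta$ is a non-zero polynomial in the free coefficients, which gives admissibility. When these coefficients are positive, $\psi_i(\theta)\ge\alpha_1\beta_1^{i-1}>0$ for $i\ge1$.

Such parameters have smooth coordinates $(z,\theta^0)$, defined by $\theta=\theta^0[z]$ and $\alpha_1^0=1$. Each curve $z\mapsto\theta^0[z]$ lies in $\Theta$ on an interval $(0,z_{\max}]$. Apply Lemma \ref{leminj} with $\psi_i=\psi_i(\theta^0[z_{\max}])$ and $g(x)=x$. It shows that almost every point of the curve is separating. The set of non-separating parameters is the projection of a Borel set, so it is Lebesgue measurable. By Fubini's theorem it is null.

\medskip
From now on, $\theta^*\in\Theta(m^*)$ has the three properties in (1.), and $m^*=(p^*,q^*)$.

\medskip
\noindent\textbf{(2.)} \emph{If $0<z<z'<z''<1$, then every $\theta\in\Theta$ close enough to $\theta^*[z']$ satisfies}
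\begin{equation}\label{sand}
\psi_i(\theta^*[z])\le\psi_i(\theta)\le\psi_i(\theta^*[z''])\qquad\text{for all }i\ge0 .
\end{equation}

At $\theta=\theta^*[z']$ both inequalities are strict, including for $i=0$ since $q^*\ge1$. So any finite set of indices is handled by continuity. For $i\ge1$, $\psi_i$ is non-decreasing in each coefficient and does not depend on $\alpha_0$. Near $\theta^*[z']$, the other coefficients of $\theta$ are at least those of $\theta^*[z]$. This gives the lower bound.

For the upper bound, let $\sigma>0$ solve $B_{\theta^*}(1/\sigma)=1$. The $\psi_i(\theta^*)$ are positive, and
\[
\psi_i(\theta^*)\ge\sum_{j\le q^*}\beta_j^*\psi_{i-j}(\theta^*)\qquad\text{for }i>q^*.
\]
By induction, $\psi_i(\theta^*)\ge c\sigma^i$ for all $i\ge1$ and some $c>0$.

Fix $\zeta\in(z',z'')$ and $x=1/(\zeta\sigma)$. Since $B_{\theta^*[z']}(x)<1$, we have, uniformly for $\theta$ near $\theta^*[z']$,
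\[
\psi_i(\theta)\le x^{-i}\frac{A_\theta(x)}{1-B_\theta(x)}\le C(\zeta\sigma)^i .
\]
Beyond a fixed index, this is at most $c(z''\sigma)^i\le\psi_i(\theta^*[z''])$. This proves (\ref{sand}).

\medskip
\noindent\textbf{(3.)} Let $m_1,m_2,\dots$ list every model $m\ge m^*$ infinitely often. Take $z_1<z_1'<z_2<z_2'<\cdots$ increasing to $1$, with $z_1$ close to $1$.

Every neighbourhood of $\theta^*[z_k']$ meets $\Theta(m_k)$ in a set of positive measure. By (1.) and (2.), there is an admissible separating $\theta_k$, with true model $m_k$, such that
\[
\psi_i(\theta^*[z_k])\le\psi_i(\theta_k)\le\psi_i(\theta^*[z_{k+1}])\qquad\text{for all }i\ge0.
\]
We may take every $\theta_k$ in the neighbourhood where $T_n$ is consistent. Then $\psi_i(\theta_k)$ increases to $\psi_i(\theta^*)$ for each $i$. Lemma \ref{lemchain}, with $\theta_\infty=\theta^*$ and $\ell_k=\ell(m_k)$, gives the theorem. \fin

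\subsection{Proof of Theorem \ref{lowknot}}

Let $g^*$ be the spline of $\theta^*$, and let $m_0,m_1,\dots$ list every model $m\supset m^*$ infinitely often. With $\epsilon_k=2^{-k-2}$, define on $[0,\infty)$
\[
h_k(x)=\frac{\alpha_1^*}{\#\Xi}\sum_{\xi\in m_k}(x-\xi)^+,\qquad g^{(k)}=(1-2\epsilon_k)g^*+\epsilon_kh_k .
\]
The functions $h_k$ and $g^*-h_k$ are non-decreasing and vanish at $0$. The same is therefore true of
\[
g^{(k+1)}-g^{(k)}=\epsilon_k(g^*-h_k)+\epsilon_{k+1}h_{k+1}.
\]
The spline $g^{(k)}$ is strictly increasing, its set of knots is $m_k$, and its largest slope is at most that of $g^*$. Let $\theta_k\in\Theta$ have intercept $\alpha_0^*$, feedback $b^*$ and spline $g^{(k)}$. Then $\theta_k\to\theta_\infty:=\theta^*$.

\medskip
\noindent\textbf{(1.)} Apply Lemma \ref{leminj}, with $\psi_i=\bar a^i$ and $z=b^*/\bar a$, to each of the functions $g^*,g^{(0)},g^{(1)},\dots$. For almost every $b^*>0$, all the $\theta_k$, $k\le\infty$, are separating. Discard finitely many terms, so that the others lie in the neighbourhood where $T_n$ is consistent. Lemma \ref{lemchain}, with $\ell_k=\ell(m_k)$, concludes.

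\medskip
\noindent\textbf{(2.)} Let $b^*=0$. Discard finitely many terms and renumber, so that all $\theta_k$ lie in that neighbourhood and $f_{\theta_0}\ge(1-\varepsilon/2)f_{\theta^*}$. Put $u_0=f_{\theta_0}$ and $u_j=f_{\theta_j}-f_{\theta_{j-1}}$ for $j\ge1$. Condition (\ref{ladder}) holds by (\ref{mono}).

For $k\le\infty$, $f_{\theta_k}$ is an increasing bijection from $[0,\infty)$ onto $[\alpha_0^*,\infty)$. For $\lambda\ge\alpha_0^*$, let $\pi_k(\cdot\,;\lambda)$ be the law of
\[
\sum_{j\le k}M_jN_{0,j}\big(u_j(f_{\theta_k}^{-1}(\lambda))/M_j\big).
\]
This variable has mean $\lambda$, is non-decreasing in $\lambda$, and is Poisson at $\lambda=\alpha_0^*$. For $\lambda<\alpha_0^*$, use the Poisson law. This gives an ordered mean family. So the law of $Y^{(k)}$ lies in $\cP_{\rm ord}(\theta_k)$ for all jump sizes, and Lemma \ref{lemdiag} applies with $M^*=1$.

Finally, the term $j=0$ is Poisson with mean at least $(1-\varepsilon/2)\lambda$. Both $\pi_\infty(\cdot\,;\lambda)$ and the Poisson law with mean $\lambda$ are obtained by adding to it a count with mean at most $\varepsilon\lambda/2$. Their total variation distance is therefore at most $\varepsilon\lambda$. \fin

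\subsection{Proof of Corollary \ref{cor}}

\begin{lem}\label{lemsupp}
In Example \ref{exING} or \ref{exknot}, let $\PP\in\cP(\theta^*)$ and $\theta\in\Theta$. Suppose that $G^*(\lambda_0(\theta^*))=G(\lambda_0(\theta))$ a.s., where $G^*$ and $G$ are continuous on $[\underline c,\infty)$. Then $G^*(f_{\theta^*}(y))=G(f_\theta(y))$ for every $y$ with finitely many non-zero terms.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lemsupp}}

Choose $C$ such that the event $\{\sum_{i>n}\varrho^{i-n}Y_{-i}\le C\}$ has positive probability. This probability does not depend on $n$. The event lies in $\F_{-n-1}$, so by full support its intersection with $\{Y_{-i}=y_i,\ 1\le i\le n\}$ also has positive probability.

On this intersection, for large $n$, (\ref{geom}) gives $|\lambda_0(\vartheta)-f_\vartheta(y)|\le C\varrho^n$ for $\vartheta\in\{\theta,\theta^*\}$. Let $n\to\infty$. \fin

Take $G$ and $G^*$ equal to the identity. If a model $m$ is correct, some $\theta\in\Theta(m)$ has the same coefficients $\psi_i$ as $\theta^*$ in Example \ref{exING}, or the same spline in Example \ref{exknot}. In the first case, coprimality gives $m\ge m^*$. In the second, $m\supset m^*$. So $m^*$ is the unique correct model of smallest dimension.

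Theorem \ref{upper}, with $\kappa_n=n/\sqrt{v_n(\varphi)}$, now shows that 3 implies 2. Clearly 2 implies 1. If $\varphi$ is bounded, the moment condition reduces to $\E Y_0<\infty$. Then 1 fails, by Theorem \ref{lowING} with $m^*=(1,1)$ or by Theorem \ref{lowknot} with $m^*=\emptyset$. \fin

\subsection{Proof of Theorem \ref{charING}}

A \emph{kernel of order $r$} assigns to each $x\in\N_0^r$ a law $K(x,\cdot)$ on $\N_0$. A set of kernels is \emph{closed} if it contains every kernel that is a pointwise limit of its members. The following test is in the spirit of Morvai and Weiss (2005).

\begin{lem}\label{lemtest}
Let $\mathcal K$ be a closed set of kernels of order $r$. There is a sequence of tests with the following property, for every stationary ergodic count process that gives positive probability to each finite word. Almost surely, for all large $n$, the test accepts if and only if the process is a Markov chain of order at most $r$ with kernel in $\mathcal K$.
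\end{lem}

\noindent{\bf Proof of Lemma \ref{lemtest}}

Enumerate the pairs $(x,y)$ with $y\in\N_0$ and $x\in\N_0^l$ for some $l\ge r$. Let $\nu_n(x)$ count the times $l<t\le n$ with $(Y_{t-1},\dots,Y_{t-l})=x$. Let $\nu_n(x,y)$ count those with, in addition, $Y_t=y$. Accept if some $K\in\mathcal K$ satisfies
\[
\big|\nu_n(x,y)-\nu_n(x)K((x_1,\dots,x_r),y)\big|\le n^{2/3}\qquad\text{for the first $n$ pairs.}
\]

Suppose that the process is Markov with kernel in $\mathcal K$. By Azuma's inequality, that kernel violates the condition with probability at most $2n\exp(-n^{1/3}/2)$. This is summable, so the test eventually accepts.

Conversely, take a trajectory on which all word frequencies converge to their probabilities. Suppose that the test accepts along a subsequence, with kernels $K_n$. Along this subsequence,
\[
K_n((x_1,\dots,x_r),y)\to\PP\big(Y_0=y\,|\,(Y_{-1},\dots,Y_{-l})=x\big)\qquad\text{for all }(x,y).
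\]
The right side therefore depends on $x$ only through $x_1,\dots,x_r$. By martingale convergence, the process is Markov of order at most $r$. Its kernel lies in $\mathcal K$ because $\mathcal K$ is closed. \fin

Necessity in Theorem \ref{charING} follows from Theorem \ref{lowING} with $m^*=(1,1)$.

For sufficiency, we check that a law in $\cP(\theta^*)$ is Markov of order at most $r$ if and only if $\psi_i(\theta^*)=0$ for all $i>r$. If these coefficients vanish, the Markov property follows from (\ref{model}). Conversely, under the Markov property, $\lambda_0(\theta^*)$ is a.s. constant on $\{Y_{-1}=\dots=Y_{-r}=0\}$. On this event each $Y_{-i}$, $i>r$, is unbounded, by full support. Since $\lambda_0(\theta^*)\ge\psi_i(\theta^*)Y_{-i}$, we get $\psi_i(\theta^*)=0$.

By coprimality, these coefficients vanish exactly when $q^*=0$ and $p^*\le r$. Apply Lemma \ref{lemtest} to the set of all kernels of order $r$, for $r=0,\dots,P$. Return $\ell(r,0)$ for the smallest accepted $r$, and $\ell(1,1)$ if none is accepted. This procedure is strongly consistent for $\ell$. \fin

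\subsection{Proof of Theorem \ref{ordered}}

Write $\phi(y)=y/(1+y)$ and $\bar\pi(y;\lambda)=\sum_{x>y}\pi(x;\lambda)$, and put
\[
G^*(\lambda)=\sum_y\phi(y)\pi(y;\lambda)=\sum_y\big(\phi(y+1)-\phi(y)\big)\bar\pi(y;\lambda).
\]
The functions $\bar\pi(y;\cdot)$ are non-decreasing with sum $\lambda$, and the increments of $\phi$ lie in $(0,1]$. So $G^*$ belongs to $\mathcal G$ and is strictly increasing.

Let $e_t=\phi(Y_t)-G^*(\lambda_t(\theta^*))$ and $\Delta_t(\theta,G)=G^*(\lambda_t(\theta^*))-G(\lambda_t(\theta))$. The $e_t$ are martingale differences and $\Delta_t$ is predictable. Both are bounded by $1$. By (\ref{geom}), the sum $\sum_{t\ge1}\sup_\theta|\widehat\lambda_t(\theta)-\lambda_t(\theta)|$ has finite mean. Hence, a.s.,
\begin{equation}\label{Rn}
R_n(m)=\sum_{t=1}^ne_t^2+\min_{\Theta(m)\times\mathcal G}\Big\{2\sum_{t=1}^ne_t\Delta_t+\sum_{t=1}^n\Delta_t^2\Big\}+O(1).
\end{equation}

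\noindent\textbf{(1.)} Let $\epsilon=n^{-1/3}$. If $\lfloor G/\epsilon\rfloor$ and $\lfloor G'/\epsilon\rfloor$ agree on the grid $(\underline c+\epsilon\N_0)\cap[\underline c,n]$, where $G,G'\in\mathcal G$, then $|G-G'|\le3\epsilon$ on $[\underline c,n]$. By monotonicity, there are at most $(n/\epsilon+2)^{1/\epsilon+1}$ such patterns. Choose one function for each pattern, and an $n^{-2}$-net of $\Theta$. This gives at most $\exp(Cn^{1/3}\log n)$ pairs.

By Azuma's inequality and the Borel--Cantelli lemma, $|\sum_{t\le n}e_t\Delta_t|\le n^{2/3}\log n$ at all these pairs for large $n$, a.s. By (\ref{env}), the approximation error is $O(n^{2/3})$. Therefore
\begin{equation}\label{cross}
\sup_{\Theta\times\mathcal G}\Big|\sum_{t=1}^ne_t\Delta_t\Big|=O(n^{2/3}\log n)\quad\text{a.s.}
\end{equation}
For $m\ge m^*$, the pair $(\theta^*,G^*)$ is available in (\ref{Rn}). So $R_n(m)=\sum_te_t^2+o(n^{3/4})$, and the penalty eliminates all these models except $m^*$.

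\medskip
\noindent\textbf{(2.)} The set $\mathcal G$ is compact and metrizable for locally uniform convergence, and $\Delta_t$ is continuous on $\Theta\times\mathcal G$. By (\ref{Rn}), (\ref{cross}) and the uniform ergodic theorem, a model $m$ is eliminated unless $\E\Delta_0(\theta,G)^2=0$ for some $(\theta,G)\in\Theta(m)\times\mathcal G$. It remains to show that this equality forces $m\ge m^*$.

Lemma \ref{lemsupp} gives $G^*(f_{\theta^*}(y))=G(f_\theta(y))$ for finitely supported $y$. Every finitely supported integer sequence $x$ is a difference of two such sequences. Since $G$ is non-decreasing and $G^*$ is strictly increasing,
\[
\sum_{i\ge1}\psi_i(\theta)x_i\ge0\quad\Longrightarrow\quad\sum_{i\ge1}\psi_i(\theta^*)x_i\ge0 .
\]
If $\psi_i(\theta)=0$ for all $i\ge1$, it follows that the same holds for $\theta^*$. Otherwise, by scaling and density, the implication extends to finitely supported real $x$. In both cases, there is $c\ge0$ with $\psi_i(\theta^*)=c\psi_i(\theta)$ for all $i\ge1$. Thus
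\[
\frac{A_{\theta^*}}{1-B_{\theta^*}}=\frac{cA_\theta}{1-B_\theta}.
\]
The left side is in lowest terms, so $m\ge m^*$. \fin

\subsection{Proof of Theorem \ref{dict}}

\noindent\textbf{(1.)} Suppose that no model masks another, and let $\theta^*\in\Theta^\circ(m^*)$. Let $\mathcal K_m$ be the set of kernels of order $r$ such that $K(x,\cdot)$ depends only on $G_m(x)$ and
\[
\sum_yyK(x,y)\le\max(\bar c,\bar a)\sum_{j\in m}g_j(x)\qquad\text{for all }x.
\]
This set is closed, by Fatou's lemma. By Lemma \ref{lemtest}, we can identify, a.s. for large $n$, the set $\mathcal A$ of models $m\in\M$ for which the true kernel lies in $\mathcal K_m$.

By (\ref{model}), $m^*\in\mathcal A$. A proper subset of $m^*$ in $\mathcal A$ would mask $m^*$. Hence $m^*$ is a minimal element of $\mathcal A$ for inclusion. Any other minimal element does not contain $m^*$. Such a model is not correct, because the $g_j$ are linearly independent and every state has positive probability.

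Among the minimal elements of the estimated set, select one with the largest value of $\widehat L_n(\widehat\theta(m))$. If the estimated set is empty, select any model. Assumption (A) holds, so part 1 of Proposition \ref{prop} shows that this procedure is strongly consistent.

\medskip
\noindent\textbf{(2.)} Suppose that $m$ masks $m'$ through $\theta'$, and that $T_n$ is consistent at all the laws in the statement. Say that a function of $G_m$ is \emph{one-to-one in $G_m$} if it takes different values at $x$ and $x'$ whenever $G_m(x)\ne G_m(x')$.

Choose $\theta^*$ in the relative interior of $\Theta(m)$ such that $f_{\theta^*}$ is one-to-one in $G_m$. This excludes only countably many hyperplanes. By the definition of masking, $w=C_1f_{\theta^*}-f_{\theta'}$ is a non-negative function of $G_m$ for some large $C_1$. For all small $\epsilon>0$, the parameter
\[
\theta(\epsilon)=(1-C_1\epsilon)\theta^*+\epsilon\theta'
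\]
lies in $\Theta^\circ(m')$, and $f_{\theta(\epsilon)}=f_{\theta^*}-\epsilon w$. This function is one-to-one in $G_m$ for all but countably many $\epsilon$, since each pair $(x,x')$ excludes at most one value.

Take $\epsilon_0>\epsilon_1>\cdots\to0$ outside the excluded set, and put $\theta_k=\theta(\epsilon_k)$ and $\theta_\infty=\theta^*$. Define
\[
u_0=f_{\theta_0},\qquad u_j=(\epsilon_{j-1}-\epsilon_j)w\quad(j\ge1).
\]
For $\epsilon_0$ small enough, (\ref{dictcontr}) gives (\ref{ladder}) with coefficients $(1+\epsilon_0(C_1+1))a_i$.

For every $k\le\infty$, each $u_j$ is a function of $G_m$, hence of $f_{\theta_k}=\sum_{j\le k}u_j$. So the conditional law in (\ref{rec}) is a function of its mean, on the countable range of $f_{\theta_k}$. Extend it by the Poisson law off this range. This shows that the law of $Y^{(k)}$ lies in $\cP(\theta_k)$, for all jump sizes.

Lemma \ref{lemdiag}, with $M^*=1$ and $\ell_k=m'$, now gives $\PP\in\cP(\theta^*)$ with $\limsup_n\PP(T_n=m')=1$. The true model of $\theta^*$ is $m$, which contradicts consistency. \fin

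\end{document}
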